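# THE APPROXIMABILITY OF WASSERSTEIN ROBUST GRAPH SUMMARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the robust graph summarization problem of de Roux and Velasco, with spectral norm transport cost, can be solved in polynomial time. For worst-case samples on $n$ vertices and radius $1\le\delta\le cn$, the best additive error has order $n^2\min(\delta/\sqrt n,\sqrt n/\delta)$ unless $\mathrm P=\mathrm{NP}$. Their semidefinite relaxation attains this error, and the lower bound needs only $O(1+\sqrt n/\delta)$ sample graphs. For a single graph the same relaxation has error $O(n^4/\delta^4)$. Finally, we construct graphs on which their nuclear norm relaxation has error of order $n^2$, for radii between $C\sqrt n$ and $cn$.

## 1. INTRODUCTION

Let $B_1,\dots,B_N$ be adjacency matrices of loopless graphs on $n$ vertices, and let $K$ be the set of symmetric $n\times n$ matrices with entries in $[0,1]$. A *plan* is a random pair $(B,Y)$ in which $B$ is drawn uniformly from the sample and $Y\in K$. Its *cost* is $\mathbb E\|B-Y\|$, where $\|\cdot\|$ is the spectral norm. The laws of $Y$ under plans of cost at most $\delta$ form the Wasserstein ball of radius $\delta$ around the empirical measure. De Roux and Velasco [4] proposed summarizing the sample by solving the following problem, where $\|\cdot\|_1$ is the entrywise norm.

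**Problem 1.1.** *Find $A\in K$ minimizing the robust risk*
$$R_\delta(A):=\sup\{\mathbb E\|A-Y\|_1:\ (B,Y)\text{ is a plan of cost at most }\delta\}.$$

We write $V_\delta$ for the optimal value. The empirical risk $R_0$ is minimized by an edgewise majority vote. For $\delta>0$ the problem is convex, but its reformulation in [4, Theorem 1.3] has exponentially many constraints. For this reason [4, Theorem 1.4] introduces two substitutes. With $J=11^t$ and $\|\cdot\|_*$ the nuclear norm, they are
$$U_\delta(A):=R_0(A)+\max\Big\{\frac1N\sum_{i}\langle 2A-J,B_i-Y_i\rangle:\ Y_i\in K,\ \frac1N\sum_i\|B_i-Y_i\|\le\delta\Big\},$$
$$\Delta_\delta(A):=R_0(A)+\delta\|2A-J\|_*.$$
Dualizing the maximum gives the semidefinite program of [4, Theorem 1.4(1)], read with one pair of multipliers per sample, as its derivation requires. Both functions can be minimized over $K$ in polynomial time to any inverse polynomial accuracy. They satisfy $R_\delta\le U_\delta\le\Delta_\delta$, and $R_\delta=U_\delta$ at $\{0,1\}$-matrices.

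In this article we ask how much is lost by these substitutions, and whether any efficient method loses less. The answer is governed by
$$\mathcal E(n,\delta):=n^2\min\Big(\frac{\delta}{\sqrt n},\frac{\sqrt n}{\delta}\Big).$$
Throughout, $c$ and $C$ denote positive absolute constants. We begin with the upper bounds.

**Theorem 1.2.** *The following statements hold:*

1. *For every sample, every $\delta>0$ and every $A\in K$,*
$$U_\delta(A)\le R_\delta(A)+C\,\mathcal E(n,\delta)\quad\text{and}\quad U_\delta(A)\le(1+C\sqrt n/\delta)\,R_\delta(A).$$
*In particular, a minimizer of $U_\delta$ has robust risk at most $V_\delta+C\mathcal E(n,\delta)$.*
2. *If $N=1$, then also $U_\delta(A)\le R_\delta(A)+Cn^4/\delta^4$.*
3. *Let $n=5g^2b/2$ and $\delta=gb/2$, where $g\ge2$ is a power of two and $b$ is odd. Then there are a sample with $N=1$ and a matrix $A\in K$ such that $U_\delta(A)\ge R_\delta(A)+cn^4/\delta^4$.*

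Our main result is that no polynomial time algorithm improves on the additive error in part (1) by more than a constant factor, unless $\mathrm P=\mathrm{NP}$.

**Theorem 1.3.** *There are constants $c,C>0$ with the following property. Let $\delta=\delta(n)$ be rational and computable in time polynomial in $n$, with $1\le\delta\le cn$ for all large $n$. Given $N\le C(1+\sqrt n/\delta)$ graphs on $n$ vertices, it is NP-hard*

1. *to compute $V_\delta$ with additive error $c\,\mathcal E(n,\delta)$;*
2. *to find $A\in K$ with $R_\delta(A)\le V_\delta+c\,\mathcal E(n,\delta)$.*

*Moreover, with no complexity assumption, for every large $n$ some sample of this size satisfies $\min_KU_\delta\ge V_\delta+c\,\mathcal E(n,\delta)$.*

The two theorems describe three regimes.

- For $1\le\delta\le\sqrt n$, the majority vote already has error at most $\delta n^{3/2}=\mathcal E(n,\delta)$, so its guarantee has the optimal order.
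- At $\delta\approx\sqrt n$, an error of $cn^2$ is NP-hard to achieve with a bounded number of graphs, although every matrix in $K$ has error at most $n^2$.
- For $\sqrt n\le\delta\le cn$, the optimal approximation ratio is $1+\Theta(\sqrt n/\delta)$.

The number of graphs matters. When $\delta$ is a small fixed multiple of $n$, one graph can be summarized with error $O(1)$, whereas for a bounded number of graphs error $o(n^{3/2})$ is NP-hard.

The algorithm recommended in [4] minimizes $\Delta_\delta$, and [4, Remark 2.4] suggests that $\Delta_\delta=R_\delta$ at graphs under very mild assumptions. Our last result shows that the two can be far apart.

**Theorem 1.4.** *For every $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon>0$ with the following property. If $n$ is a power of two and $C_\varepsilon\sqrt n\le\delta\le n$, there is a sample consisting of one graph $B$ such that*
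$$R_\delta(B)\le C_\varepsilon n^2(\delta/n)^{1-\varepsilon},$$
*while every minimizer $\overline A$ of $\Delta_\delta$ over $K$ has $R_\delta(\overline A)\ge c_\varepsilon n^2$. In particular $\Delta_\delta(B)\ge c_\varepsilon n^2$.*

In this range the approximation ratio of the nuclear norm algorithm is therefore at least of order $(n/\delta)^{1-\varepsilon}$, while an arbitrary matrix in $K$ achieves $2n/\delta$ (Remark 4.1). All our lower bounds concern specially constructed samples. They do not conflict with recovery guarantees for the stochastic block model.

The proof of Theorem 1.3 uses the fact that $V_\delta$ is close to $n^2/2$ only if some plan makes $Y$ nearly integral with mean nearly $J/2$. Finding such a plan is a rounding problem. We combine three kinds of blocks. The first forces the displacement $B-Y$ to have a prescribed norm. The second can be rounded within that norm only if a given formula is nearly satisfiable. The third uses up the rest of the radius.

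### 1.1. Relation to previous work.

We know of no earlier hardness result for Problem 1.1, and no earlier analysis of the error of $U_\delta$. Three lines of work are close to ours:

1. *Wasserstein robust optimization.* Convex reformulations and upper bounds by Lipschitz regularization, of which $\Delta_\delta$ is a variant, are developed in [9, 12]. NP-hardness is known for two-stage linear programs [6] and for a robust form of principal component analysis [11].
2. *Hardness of discrepancy.* Charikar, Newman and Nikolov [3] and Spielman and Zhang [13] prove tight hardness for the problems of Spencer and Weaver. Zhang [15] treats random signings with a prescribed mean. From this literature we take the idea of starting with balanced equations in signs and amplifying with orthogonal matrices.
3. *Matrix rounding.* Independent rounding has spectral error $O(\sqrt n)$ [1], and Theorem 1.2(1) is a short consequence. Part (2) uses the Gram–Schmidt walk [2], with vectors augmented in the manner of [7].

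Theorem 1.3 differs from these results in two respects:

1. The loss, the support and the transport norm are fixed once $n$ is fixed, and the non-robust problem is trivial. The whole instance must be encoded in a few graphs, and the gap must have the right order at every radius.
2. In the discrepancy reductions one chooses the vectors being signed, and one violated direction suffices. Here only individual entries are rounded. A plan may also leave some entries fractional and pays for its norm only on average. We therefore need violations in a constant fraction of all directions.

## 2. ROUNDING TRANSPORTATION PLANS

We write $\|\cdot\|_2$ for the Frobenius norm and $H_m$ for the Sylvester–Hadamard matrix of order $m$, a power of two. We set $\operatorname{frac}(D):=\sum_{i,j}\operatorname{dist}(D_{ij},\mathbb Z)$. The *displacement* of a plan is $D=B-Y$, and the *sign* of a graph $B$ is $2B-J$. For symmetric $D$, we have $B-D\in K$ exactly when each entry of $D$ lies between $0$ and the corresponding entry of the sign.

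To *place* rectangular blocks in a symmetric matrix, we give each block its own set of rows and its own set of columns, all these sets being disjoint, and put its transpose in the mirror position. If the other entries vanish, the spectral norm of the result is the largest norm of a block.

Define
$$\ell(A,Y):=\frac{n^2}{2}-\Big\langle 2A-J,\,Y-\frac J2\Big\rangle.$$
A computation in each entry gives, for $A,Y\in K$,
$$\ell(A,Y)-\|A-Y\|_1=2\sum_{i,j}\min(A_{ij},Y_{ij})\big(1-\max(A_{ij},Y_{ij})\big).\tag{1}$$
This is nonnegative and vanishes if $A$ or $Y$ is integral. The function $\ell$ is affine in $Y$, and replacing $Y$ by $\mathbb E[Y\mid B]$ does not increase the cost. Hence
$$U_\delta(A)=\max\{\mathbb E\,\ell(A,Y):\ (B,Y)\text{ has cost at most }\delta\}.\tag{2}$$

A random vector $W$ is *$s$-subgaussian* if $\mathbb Ee^{\langle x,W\rangle}\le e^{s^2\|x\|_2^2/2}$ for all $x$. This implies $\mathbb EW=0$. If $W$ is an $s$-subgaussian $n_1\times n_2$ matrix, the usual net argument [14, Section 4.4] gives
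$$\mathbb P\{\|W\|>Cs(\sqrt{n_1+n_2}+x)\}\le2e^{-x^2}\quad(x\geq 0),\qquad \mathbb E\|W\|^2\le Cs^2(n_1+n_2).\tag{3}$$

We also use [2, Theorem 1.3]: for vectors $v_i$ of Euclidean norm at most one and numbers $x_i\in[-1,1]$, there are random signs $\tilde x_i$ such that $\sum_i(\tilde x_i-x_i)v_i$ is $\sqrt{40}$-subgaussian. It lets us round a matrix while barely increasing its norm.

**Lemma 2.1.** *Let $B$ be a graph and $Y\in K$, with $\|B-Y\|\le\delta$ and $\delta\ge C\sqrt n$. There is a random integral $\widetilde Y\in K$ with $\mathbb E\widetilde Y=Y$ and $\mathbb E\|B-\widetilde Y\|\le\delta+Cn^2/\delta^3$.*

*Proof.* Let $D=B-Y$, and let $\Pi$ project onto the eigenvectors of $D$ whose eigenvalues have modulus at least $\delta/2$. Since $\Pi\preceq4D^2/\delta^2$, we have $\Pi_{jj}\le4n/\delta^2$ and $\operatorname{rank}\Pi\le4n^2/\delta^2$.

Put $\rho=\delta/(2\sqrt n)$ and consider the linear map
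$$W\mapsto(W,\ \rho W\Pi,\ \rho^2\Pi W\Pi).$$
If $W$ has ones in positions $ij$ and $ji$ and zeros elsewhere, each component has Frobenius norm at most $2$. By the theorem just quoted, there is a random integral $\widetilde Y\in K$ such that the image of $W=\widetilde Y-Y$ is $C$-subgaussian. Thus $\mathbb EW=0$, and (3) gives
$$\mathbb E\|\Pi W\Pi\|\le\frac{Cn^2}{\delta^3},\qquad\mathbb E\|W\Pi\|^2\le\frac{Cn^2}{\delta^2},\qquad\mathbb P\{\|W\|>\delta/4\}\le2e^{-c\delta^2}.$$

Suppose $\|W\|\le\delta/4$. For a unit vector $x$ put $\alpha_1=\|\Pi x\|_2$ and $\alpha_2=\|x-\Pi x\|_2$. Then
$$|x^t(D-W)x|\le(\delta+\|\Pi W\Pi\|)\alpha_1^2+2\|W\Pi\|\alpha_1\alpha_2+\tfrac{3\delta}4\alpha_2^2\le\delta+\|\Pi W\Pi\|+\frac{4\|W\Pi\|^2}{\delta}.$$
On the complementary event use $\|D-W\|\le n$. Taking expectations proves the claim. $\square$

*Proof of Theorem 1.2.* Take an optimal plan in (2) for which $Y$ is a function of $B$. Suppose $Y$ has an unbiased integral rounding $\widetilde Y$ of cost at most $\delta+s$. By (1), $\mathbb E\|A-\widetilde Y\|_1=U_\delta(A)$. Using $\widetilde Y$ with probability $\delta/(\delta+s)$, and $B$ otherwise, gives a plan of cost at most $\delta$. Therefore
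$$U_\delta(A)\le(1+s/\delta)R_\delta(A)\le R_\delta(A)+sn^2/\delta.\tag{4}$$

(1) Rounding the entries on and above the diagonal independently gives $s=C\sqrt n$, by (3). Also $\|2A-J\|_*\le n^{3/2}$, so $U_\delta(A)\le R_0(A)+\delta n^{3/2}$. These two estimates prove the claim, as well as the bound for the majority vote stated in the Introduction.

(2) If $\delta\ge C\sqrt n$, apply (4) with Lemma 2.1. Otherwise the claim follows from $U_\delta\le n^2$.

(3) Put $z=g^2b$, $P_1=H_{g^2/4}\otimes J_b$ and $P_2=H_{g^2}\otimes J_b$. Place these two blocks, of orders $z/4$ and $z$, on the $n$ vertices. Let $B$ have signs $P_1,P_2$ there and no other edges. Let $2A-J$ equal $P_1$ and $P_2/2$ on the blocks and zero elsewhere. The displacement with blocks $P_1,P_2/2$ has norm $\delta$, so
$$U_\delta(A)\ge R_0(A)+5z^2/8.$$

Now let $D=B-Y$ be any displacement, with blocks $D_1,D_2$, and put $t=\|D\|/\delta$. By (1),
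$$\|A-Y\|_1-R_0(A)\le2\langle P_1,D_1\rangle+\langle P_2,D_2\rangle-\operatorname{frac}(D_2).$$
Since $\|P_1\|_1=\delta\|P_1\|_*=z^2/16$, the first term is at most
$$\min(1,t)\,z^2/8=(1+t-|t-1|)\,z^2/16.$$

Each row of $P_2$ consists of $g^2$ constant segments of length $b$. Let $\Pi$ be the projection which averages over these segments. It has rank $g^2$, so $\|D_2\Pi\|_2^2\le t^2z^2/4$. Expanding the square gives, for $t>0$,
$$\langle P_2,D_2\rangle\le\frac{tz^2}2-\frac1t\Big\|D_2\Pi-\frac t2P_2\Big\|_2^2=\frac{tz^2}2-\frac1{tb}\sum\Big(x-\frac{tb}2\Big)^2.$$
The sum runs over all $zg^2$ segments, and $x$ is the $\ell_1$ norm of $D_2$ on a segment.

If $|t-1|\le1/(2b)$, then $tb/2$ is at distance at least $1/4$ from $\mathbb Z$, because $b$ is odd. Each segment then has $\operatorname{dist}(x,\mathbb Z)\ge1/8$ or $|x-tb/2|\ge1/8$, and so subtracts at least $1/(96b)$. If $|t-1|>1/(2b)$, the term containing $|t-1|$ subtracts at least $z^2/(32b)$. In both cases
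$$\|A-Y\|_1-R_0(A)\le\frac{(1+t)z^2}{16}+\frac{tz^2}2-\frac{g^4}{96}.$$
A plan of cost at most $\delta$ has $\mathbb Et\le1$. Hence $R_\delta(A)\le U_\delta(A)-g^4/96$, and $n/\delta=5g$. $\square$

## 3. HARDNESS OF ROBUST SUMMARIZATION

In this section a *formula* is a conjunction of clauses, each a disjunction of three literals on distinct variables, in which every variable occurs exactly five times. Feige [5, Proposition 2.1.2] gives a constant $\epsilon>0$ and a polynomial time reduction from satisfiability with the following property. Satisfiable inputs go to satisfiable formulas, and the others go to *far* formulas, in which every assignment violates at least an $\epsilon$ fraction of the clauses.

### 3.1. Equations with well spread solutions.

Many rows of our displacement will have to solve the same equations. Repeating a single solution would make the spectral norm too large, so we need solutions pointing in many directions. We obtain them by splitting each variable into two random shares, a standard device in cryptography (see for instance [8]).

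**Lemma 3.1.** *There are absolute constants $\epsilon_0>0$ and $\kappa\in\mathbb N$ with the following property. From a formula $\varphi$ with $v$ variables and an integer $m\ge29v$, one can construct in time polynomial in $m$ a $\{0,\pm1\}$-matrix $\Phi$ with $m$ columns, at most $10$ nonzero entries per row and at most $20$ per column, such that:*

1. *If $\varphi$ is satisfiable, some $Z\in\{\pm1\}^{m\times m}$ has $Z\Phi^t=0$ and $\|Z\|^2\le\kappa m$.*
2. *If $\varphi$ is far, then $\|\Phi z\|_2^2\ge\epsilon_0m$ for all $z\in\{\pm1\}^m$.*

*Proof.* Encode truth values as signs. For each variable $x$ introduce unknowns $y_x,y'_x$, which represent the value $y_xy_x'$. Consider a clause on $x_1,x_2,x_3$ with falsifying assignment $(f_1,f_2,f_3)$. For each of the four vectors $\omega\in\{\pm1\}^3$ with $\omega_1=1$, introduce four new unknowns $d_1,\dots,d_4$ and the equation
$$\sum_{j=1}^3\omega_j\,(y_{x_j}+f_jy'_{x_j})+d_1+d_2+d_3+d_4=0.\tag{5}$$
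There are $m_0=86v/3$ unknowns in total. Let $\Phi$ be the coefficient matrix of $\lfloor m/m_0\rfloor$ disjoint copies of this system, padded with zero columns.

The $j$-th bracket in (5) equals $2y_{x_j}$ if $x_j$ has value $f_j$, and is zero otherwise. If the clause is violated, some $\omega$ makes the first sum $\pm6$, and that equation fails by at least $2$. This proves (2).

If the clause is satisfied, the first sum lies in $\{0,\pm2,\pm4\}$. We can then solve (5) by taking $(d_1,\dots,d_4)$ to be an odd function of $(y_{x_1},y_{x_2},y_{x_3})$. Fix a satisfying assignment, and choose all the $y_x$, in all copies, and all padding coordinates independently and uniformly. This defines a random sign vector in $\ker\Phi$.

Each coordinate is an odd function of at most three of the random signs, so it is uniform. Each sign affects at most $82$ coordinates. Greedy coloring therefore splits the coordinates into $244$ classes, each consisting of independent signs. Let $Z$ have $m$ independent copies of this vector as its rows. Applying (3) to each class gives $\mathbb E\|Z\|\le C\sqrt m$, which proves (1). $\square$

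### 3.2. A matrix which is hard to round.

Let $m$ be a power of four. Fix an integer $k\ge1200\kappa/\epsilon_0$, put $p=200^k$ and $\Gamma=\kappa400^k$, and fix $L\ge3\Gamma$ such that $L+p$ is a power of four. These are absolute constants. Define
$$r:=\sqrt{(L+p)m},\qquad Q:=\Phi^t\Phi/200,\qquad G:=\kappa p\,(I-Q)^k.$$
The number $r$ is a power of two. The absolute row sums of $\Phi^t\Phi$ are at most $200$, so $0\preceq Q\preceq I$. The matrix $G$ is integral and positive semidefinite, with absolute row sums at most $\Gamma$.

We first construct a $\{0,\pm1\}$-matrix $T$ of size $Lm\times m$ with
$$T^tT=m(LI-G).$$
Greedily split the multigraph having $|G_{ij}|$ edges between $i\ne j$ into $2\Gamma$ matchings, some possibly empty. For each matching take a copy of $H_m$ and, for each edge $i<j$ in it, replace column $j$ by $-\operatorname{sign}(G_{ij})$ times column $i$. Take $L-2\Gamma$ further copies of $H_m$ and, for each $j$, set column $j$ to zero in $G_{jj}$ of them. Stacking all these matrices gives $T$.

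Our *target* is the pair $\Theta=(\Theta_1,\Theta_2)$, where $\Theta_1=H_{r^2}$ and $\Theta_2$ is $T$ stacked on $4p$ copies of $H_m/2$. We treat pairs as block diagonal matrices when taking norms. We have
$$\|\Theta_1\|=r,\qquad\Theta_2^t\Theta_2=r^2I-mG.\tag{6}$$
Thus $mG$ is the room available for rounding errors. It is large on $\ker\Phi$ and small in directions which violate many equations.

Define four sign patterns $S^1,\dots,S^4$ entrywise by the following table. Their average is $\Theta$.

| Entry of $\Theta$ | $S^1$ | $S^2$ | $S^3$ | $S^4$ |
|---|---|---|---|---|
| $\pm1$ | $\pm1$ | $\pm1$ | $\pm1$ | $\pm1$ |
| $\pm1/2$ | $\pm1$ | $\pm1$ | $\pm1$ | $\mp1$ |
| $0$ | $1$ | $1$ | $-1$ | $-1$ |

We also use the constant patterns $J$ and $-J$. A pair $D=(D_1,D_2)$ *conforms* to a pattern if each entry of $D$ lies between $0$ and the corresponding sign.

**Lemma 3.2.** *There is an absolute constant $\eta\in(0,1)$ for which the following statements hold:*

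1. *If $\varphi$ is satisfiable, there is a random integral pair $D$, conforming to $S^1,S^2$ and $S^3$, with $\mathbb ED=\Theta$ and $\|D\|=r$.*
2. *Let $\varphi$ be far and $w>0$. Let $S$ be a random pattern among $S^1,\dots,S^4,\pm J$ with $\mathbb P\{S=S^4\}\le w/2$, and let $D$ be a random pair conforming to $S$. Then at least one of the following inequalities fails:*
$$\mathbb E\|D\|\le(1+\eta)wr,\qquad\|\mathbb ED-w\Theta\|_1\le\eta wm^2,\qquad\mathbb E\operatorname{frac}(D)\le\eta wm^2.\tag{7}$$

*Proof.* (1) Take $Z$ from Lemma 3.1 and multiply it by a uniform random sign. Let $D_1=\Theta_1$. Let $D_2$ be $T$ stacked on $2p$ copies of $(H_m+Z)/2$ and $2p$ copies of $(H_m-Z)/2$. This pair is integral, conforms to the three patterns and has mean $\Theta$. The rows of $Z$ lie in $\ker Q$, so $Z^tZ\preceq\kappa m(I-Q)^k$. Consequently
$$D_2^tD_2=r^2I-mG+pZ^tZ\preceq r^2I.$$

(2) Assume (7) and put $\theta=\eta^{1/4}$. The implied constants below do not depend on $\eta$, $w$, $m$ or $\varphi$.

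*Step 1: the first block fixes the norm.* Let $t=\|D\|/r$. Since $D_1$ has order $r^2$, we have $\|D_1\|_2\le tr^2$ and $\langle D_1,\Theta_1\rangle\le tr^4$. By (7) and $r^2\ge m$,
$$\mathbb E\langle D_1,\Theta_1\rangle\ge(1-\eta)wr^4,\qquad(1-\eta)w\le\mathbb Et\le(1+\eta)w.$$
Set $u=\|D_1-t\Theta_1\|_2/(tr^2)$ if $t>0$, and $u=0$ otherwise. Expanding the square gives $tu^2\le2t-2\langle D_1,\Theta_1\rangle/r^4$, so $\mathbb E[tu^2]\le4\eta w$. Consider the event
$$\Omega:=\{t>0,\ u\le\theta,\ \operatorname{frac}(D)\le\theta tm^2\}.$$
Then
$$\mathbb E[t\,1_{\Omega^c}]\le4\eta w/\theta^2+\eta w/\theta=O(\theta w).\tag{8}$$

On $\Omega$, Cauchy–Schwarz gives $\|D_1-t\Theta_1\|_1\le\theta tr^4$. At least a quarter of the entries of $\Theta_1$ have each sign, so for $\theta<1/4$ this excludes $S=\pm J$. Rounding $D_1$ produces a $\{0,\pm1\}$-matrix within $\ell_1$ distance $2\theta tr^4$ of $t\Theta_1$. Hence $\min(t,|t-1|)\le2\theta t$, and so $t=1+O(\theta)$ on $\Omega$. With (8), this shows that $\mathbb P(\Omega)=(1+O(\theta))w$.

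Write $\mathbb E'$ and $\mathbb P'$ for conditioning on $\Omega$. Both blocks have $O(m)$ rows and columns, so $\|D\|_1=O(tm^2)$ always. From (7) and (8) we obtain, for small $\theta$,
$$\|\mathbb E'D-\Theta\|_1=O(\theta m^2),\qquad\mathbb P'\{S\in\{S^1,S^2,S^3\}\}\ge\tfrac12-O(\theta)\ge\tfrac13.\tag{9}$$

*Step 2: the second block has too little room.* Let $q(X)=\|X\Phi^t\|_2^2$. On $\Omega$,
$$q(D_2)\le\|D_2\|^2\operatorname{Tr}(\Phi^t\Phi)\le r^2\operatorname{Tr}(\Phi^t\Phi)+O(\theta m^2).$$
The entries of $\Theta_2\Phi^t\Phi$ are bounded by $200$. Therefore (6) and (9) give
$$\begin{aligned}\mathbb E'q(D_2-\Theta_2)&=\mathbb E'q(D_2)-q(\Theta_2)-2\langle\mathbb E'D_2-\Theta_2,\Theta_2\Phi^t\Phi\rangle\\&\le m\operatorname{Tr}(G\Phi^t\Phi)+O(\theta m^2).\end{aligned}$$
Since $x(1-x)^k\le1/k$ on $[0,1]$, the trace is at most $200\kappa pm/k$. By the choice of $k$,
$$\mathbb E'q(D_2-\Theta_2)\le\big(p\epsilon_0/6+O(\theta)\big)m^2.\tag{10}$$

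Now suppose that $\Omega$ occurs and $S\in\{S^1,S^2,S^3\}$. Round $D_2$ to the nearest integers. This changes $q(D_2-\Theta_2)$ by $O(\operatorname{frac}(D))=O(\theta m^2)$, because the gradient of $q$ has bounded entries on matrices with bounded entries. After rounding, each of the last $4pm$ rows of $D_2-\Theta_2$ is half of a sign vector. By Lemma 3.1(2), each contributes at least $\epsilon_0m/4$ to $q$. Using (9) and $q\ge0$,
$$\mathbb E'q(D_2-\Theta_2)\ge\big(p\epsilon_0/3-O(\theta)\big)m^2.$$
This contradicts (10) when $\eta$ is a small enough absolute constant. $\square$

### 3.3. A sample for every radius.

Let $n\ge Cv$ be large and $1\le\delta\le cn$. Let $m$ be the largest power of four with $2r^2+(L+4p+1)m\le n/2$, so that $\Theta_1,\Theta_2$ can be placed on half of the vertices. Then $m\ge29v$, and $n\le C_1m$ for an absolute constant $C_1\ge2$. Fix an integer constant $a\ge C_1^2/\eta$.

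Let $N=8a+4j+2$, where $j\ge0$ is the least integer for which $N\delta\ge8ar$. Then
$$N\delta\asymp\max(\delta,\sqrt n),\tag{11}$$
so $N\le C(1+\sqrt n/\delta)$. If $c$ is small and $n$ is large, then $N\delta\le n/8$. Let $g\ge1$ be the largest power of two with $gN\delta\le n/8$. We have $g\le n/(64ar)\le r$, so $g$ divides $r$.

Since $a\eta r/2\ge g$, we can choose an integer $b$ and $\gamma\in[\eta/4,\eta/2]$ with $N\delta=gb+2a(1+\gamma)r$. Set
$$\sigma:=gb,\qquad w:=4a/N,\qquad h:=2/N,\qquad P:=H_{g^2}\otimes J_b.$$
These choices give
$$2\delta=h\sigma+(1+\gamma)wr,\qquad\sigma\ge N\delta/2\ge4ar.\tag{12}$$
The matrix $P$ has order $g\sigma\le n/8$, and
$$\|P\|=\sigma,\qquad\|P\|_*=g^2\sigma,\qquad\|P\|_2^2=g^2\sigma^2.$$

Place four blocks on the $n$ vertices: two *target blocks* with the shapes of $\Theta_1,\Theta_2$, and two *budget blocks* with the shape of $P$. Let $\widehat\Theta$ be the symmetric matrix equal to $\Theta$ on the target blocks and zero elsewhere. Let $\widehat P$ similarly equal $P$ on both budget blocks. Extend $S^1,\dots,S^4$ to all off-diagonal positions outside the budget blocks by applying the table to $\widehat\Theta$.

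The sample consists of the following $N$ graphs, described by their signs.

- *Light graphs.* For each $s\in\{\pm1\}$, take $4a+2j$ graphs with signs $(sP,-sP)$ on the budget blocks. Outside these blocks, use each of $S^1,\dots,S^4$ exactly $a$ times and each of $J,-J$ exactly $j$ times.
- *Heavy graphs.* Take two graphs with signs $(P,P)$ on the budget blocks. Outside these blocks, use $J$ for one and $-J$ for the other.

The patterns $S^1,S^2,S^3$ have total mass $3w/2$, the pattern $S^4$ has mass $w/2$, and the heavy graphs have mass $h$. The sample mean satisfies
$$\mathbb EB-\frac J2=w\widehat\Theta+\frac h2\widehat P-\frac I2.\tag{13}$$
Finally, define
$$\tau(A):=w\langle2A-J,\widehat\Theta\rangle,\qquad\xi:=\frac\eta2\,w\min(m^2,\,rg^2\sigma).$$
By (11), $w\asymp\min(1,\delta/\sqrt n)$. Also $g^2\sigma\asymp n^2/(N\delta)$, so $rg^2\sigma\asymp n^2\min(1,\sqrt n/\delta)$. Hence
$$\xi\asymp\mathcal E(n,\delta)\ge n^{3/2}.\tag{14}$$

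**Lemma 3.3.** *If $\varphi$ is satisfiable, then for all $A\in K$ and $0\le\beta\le1+\gamma$,*
$$R_\delta(A)\ge\frac{n^2-n}2+(\beta-1)\tau(A).\tag{15}$$
*For an arbitrary formula, (15) holds with $\beta=0$, and $U_\delta(A)\ge(n^2-n)/2$.*

*Proof.* We build a plan from two kinds of moves and leave the remaining mass in place.

First move total mass $\beta w\le3w/2$, taken evenly from the light graphs with patterns $S^1,S^2,S^3$. On the target blocks use the displacement of Lemma 3.2(1). On the budget block whose sign is $+P$, use $H_{g^2}\otimes M$, where $M$ is a uniformly random $b\times b$ circulant $\{0,1\}$-matrix with $r/g$ ones per row. This block has norm $r$ and mean $(r/\sigma)P$. Leave all other entries unchanged. The whole displacement has norm $r$.

Next move mass $\pi=h/2-\beta wr/(2\sigma)$ from the heavy graphs, with displacement $\widehat P$. By (12), $0\le\pi\le h$.

The resulting $Y$ is integral and lies in $K$. The cost is
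$$\beta wr+\pi\sigma=(h\sigma+\beta wr)/2\le\delta.$$
The mean displacement is $\beta w\widehat\Theta+\frac h2\widehat P$, so (13) gives
$$\mathbb EY-J/2=(1-\beta)w\widehat\Theta-I/2.$$
Since $\mathbb E\|A-Y\|_1=\ell(A,\mathbb EY)$, we obtain (15).

When $\beta=0$ the first move is absent, and satisfiability is not needed. For the last claim take $\beta=1$, use the fractional displacement $\Theta$ itself on the target blocks, and apply (2). This displacement has norm $r$ by (6). $\square$

**Lemma 3.4.** *If $\varphi$ is far, then $V_\delta\le n^2/2-\xi$.*

*Proof.* Suppose not. The risk $\mathbb E\|A-Y\|_1$ is continuous, convex in $A$ and affine in the law of the plan. By the minimax theorem, some plan of cost at most $\delta$ has
$$\mathbb E\|A-Y\|_1\ge n^2/2-\xi\quad\text{for all }A\in K.$$
Let $D$ be its displacement. Taking first $A=J/2$, and then a $\{0,1\}$-matrix nearest to $\mathbb EY$, gives
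$$\mathbb E\operatorname{frac}(D)\le\xi,\qquad\|\mathbb EY-J/2\|_1\le\xi.$$
By (13), the off-diagonal part of $\mathbb ED$ is within $\ell_1$ distance $\xi$ of $w\widehat\Theta+\frac h2\widehat P$.

Let $D_3,D_4$ be the budget blocks of $D$. Then
$$\mathbb E\langle D_3+D_4,P\rangle\ge hg^2\sigma^2-\xi.$$
For a heavy graph, the inner product is at most $2g^2\sigma\|D\|$. For a light graph it is at most $g^2\sigma\|D\|$, since the block with sign $-P$ contributes a nonpositive amount. Therefore
$$2\delta-\mathbb E[\|D\|1_{\rm light}]\ge h\sigma-\frac{\xi}{g^2\sigma}.$$
By (12) and the definition of $\xi$,
$$\mathbb E[\|D\|1_{\rm light}]\le(1+\gamma)wr+\eta wr/2\le(1+\eta)wr.$$

Let $D'$ be the pair of target blocks of $D$ when $B$ is light, and zero when $B$ is heavy. It conforms to the pattern of $B$ and satisfies the first and third inequalities of (7). It satisfies the second as well, because $h=w/(2a)$ and so
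$$\|\mathbb ED'-w\Theta\|_1\le\xi+hn^2\le\frac\eta2wm^2+\frac{C_1^2}{2a}wm^2\le\eta wm^2.$$
This contradicts Lemma 3.2(2). $\square$

*Proof of Theorem 1.3.* Given $\varphi$, take $n$ to be a large constant multiple of $v$. The sample, the number $\xi$ and the function $\tau$ are computable in polynomial time. By (14) we may assume that $n/2\le\gamma\xi/8$.

If $\varphi$ is satisfiable, (15) with $\beta=1$ gives $V_\delta\ge n^2/2-\xi/8$. If $\varphi$ is far, then $V_\delta\le n^2/2-\xi$. In view of (14), this proves (1).

For (2), suppose that $R_\delta(A)\le V_\delta+\gamma\xi/8$. We always have $V_\delta\le R_\delta(J/2)\le n^2/2$. If $\varphi$ is satisfiable, (15) with $\beta=1+\gamma$ gives
$$\gamma\tau(A)\le n/2+\gamma\xi/8,\quad\text{so}\quad\tau(A)\le\xi/4.$$
If $\varphi$ is far, (15) with $\beta=0$ and Lemma 3.4 give
$$\tau(A)\ge\xi-n/2-\gamma\xi/8\ge3\xi/4.$$
Evaluating $\tau(A)$ thus distinguishes the two cases. Since $\gamma\ge\eta/4$, the allowed error is at least $c\,\mathcal E(n,\delta)$.

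Finally, fix one far formula and apply the construction for each large $n$. Lemmas 3.3 and 3.4 give $\min_KU_\delta-V_\delta\ge\xi-n/2\ge c\,\mathcal E(n,\delta)$. $\square$

*Remark 3.5.* Our constants are very large, including the bound on $N$ for $\delta\ge\sqrt n$. Theorem 1.2(2) shows that, unless $\mathrm P=\mathrm{NP}$, this bound cannot be lowered to $N=1$ when $\delta/\sqrt n\to\infty$. We do not know whether Problem 1.1 is NP-hard for a single graph. Theorem 1.2(3) concerns only the pointwise error of $U_\delta$.

## 4. THE ERROR OF THE NUCLEAR NORM RELAXATION

The bound $R_\delta\le\Delta_\delta$ ignores the fact that a displacement has the signs of $2B-J$. Because of these signs, $R_\delta(B)$ is controlled by the nuclear norm of any matrix with the same signs and entries of modulus at least one. This is the distinction between the margin complexity of a sign matrix and its factorization norms [10]. We exploit it with the majority function.

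*Proof of Theorem 1.4.* Fix an odd integer $d\ge1/\varepsilon$. For independent uniform signs $x_1,\dots,x_d$, let
$$\mu:=\big|\mathbb E[x_1\cdots x_d\operatorname{sign}(x_1+\dots+x_d)]\big|=2^{1-d}\binom{d-1}{(d-1)/2}>0.$$
The formula follows by averaging over $x_d$ first. Let $u$ be the least power of two with $u^d\ge n/(\mu\delta)$, so that $u\le2(n/(\mu\delta))^{1/d}$. The matrix
$$F:=(2I_4-J_4)^{\otimes\log_2u}\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$$
is a symmetric sign matrix of order $f=2u^2$. It has unit diagonal, its entries sum to zero, and $\|F\|=f/u$ and $\|F\|_*=fu$.

If $\delta\ge C_\varepsilon\sqrt n$, then $f^d\le n$, so $f^d$ divides $n$. For $i=1,\dots,d$, obtain $F_i$ from $J_f^{\otimes d}\otimes J_{n/f^d}$ by replacing the $i$-th factor with $F$. Let $M$ be the entrywise product of $F_1,\dots,F_d$, and let $S$ be the entrywise sign of their sum. At a uniformly random position the entries of the $F_i$ are independent uniform signs. Hence
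$$\|F_i\|_*=nu,\qquad\|M\|=n/u^d\le\mu\delta,\qquad|\langle S,M\rangle|=\mu n^2.$$

Let $B=(J-S)/2$, which is a loopless graph. For $Y\in K$, the entries of $Y-B$ have the signs of $S$ or vanish. Since the entries of $\sum_iF_i$ have modulus at least one,
$$\|B-Y\|_1\le\Big\langle\sum_iF_i,\,Y-B\Big\rangle\le dnu\,\|B-Y\|.$$
It follows that $R_\delta(B)\le dnu\delta\le C_\varepsilon n^2(\delta/n)^{1-\varepsilon}$.

Now let $\overline A$ minimize $\Delta_\delta$, and put $X=J-2\overline A$. Comparison with $J/2$ gives $\delta\|X\|_*\le n^2/2$, so $|\langle X,M\rangle|\le\mu n^2/2$. Therefore
$$R_\delta(\overline A)\ge\|\overline A-B\|_1=\tfrac12\|X-S\|_1\ge\tfrac12|\langle X-S,M\rangle|\ge\mu n^2/4.$$
Finally, $\Delta_\delta(B)\ge\Delta_\delta(\overline A)\ge R_\delta(\overline A)$. $\square$

*Remark 4.1.* Let $\delta\le n$. For any sample, replacing $B$ by $J-B$ with probability $\delta/(2n)$ is a plan of cost at most $\delta$. Since $\|A-B\|_1+\|A-(J-B)\|_1=n^2$, this shows that $V_\delta\ge\delta n/2$. Every $A\in K$ thus has $R_\delta(A)\le(2n/\delta)V_\delta$, so the exponent $1-\varepsilon$ in Theorem 1.4 cannot be raised above $1$.
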